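# CONVEX LEVEL SETS AND THE DIMENSIONALITY REDUCTION PRINCIPLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regression-type function $\theta(x)$ is a parameter of the conditional density of a response given $x\in[0,1]^d$. Let $\theta$ be a sum or a product of $q$-smooth functions of $r<d$ linear forms. Let the design density be bounded above and below, and the observations be $\phi$-mixing with summable coefficients. We ask which parameters can be estimated in $L_1$ at Stone's rate $n^{-q/(2q+r)}$ when the form of the conditional density is unknown. With no smoothness of that density in $x$, a parameter that is $L_1$-Lipschitz on a convex set of densities admits this rate if and only if its level sets are convex. We then consider smooth functions, with non-vanishing gradient, of finitely many bounded moments. When their level sets are not all convex, as for the variance, the minimax rate is found up to constants for design and conditional densities that are $\beta$-smooth in $x$, $0<\beta\le q$. For $\beta=q$, Stone's rate holds if and only if $d\le 4q+3r$. In higher dimensions the rate is $n^{-4q/(4q+d+r)}$.

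*Key words and phrases:* Additive and multiplicative models, dimensionality reduction, elicitable parameter, local entropy, minimax rates, $\phi$-mixing, projection pursuit, regression-type function.

## 1. Introduction

The optimal rate for a $q$-smooth regression function of $d$ variables is $n^{-q/(2q+d)}$ (Stone (1982)). According to the dimensionality reduction principle (Stone (1985)), $d$ may be replaced by $r$ when the function is assembled from components of $r$ variables. This has been proved in many models; see Chen (1991), Stone (1994), Horowitz and Mammen (2007) and Baraud and Birgé (2014). Nicoleris and Yatracos (1997) proved it, under regularity conditions, for an arbitrary parameter of the conditional density in additive and multiplicative models. Yatracos (2004) treated the same models under $\phi$-mixing.

In the last two papers the form of the conditional density is known, so the value $\theta(x)$ determines the law of the response at $x$. Suppose instead that we only know what $\theta$ means: it is the conditional median, say, or the conditional variance. The model then restricts one feature of the conditional law, and the other features may depend on all $d$ variables. *For which parameters does the principle survive?*

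For $L_1$-Lipschitz parameters on a convex set of densities, we show that it survives exactly when the level sets of the parameter are convex. Otherwise there is no uniformly consistent estimate without further assumptions. One may hope to restore the principle by requiring the design and conditional densities to be $\beta$-smooth in $x$, $0<\beta\le q$. Our main result concerns smooth functions of bounded moments, with non-vanishing gradient and a non-convex level set. For all of them the minimax $L_1$-rate is $n^{-\gamma}$, where

$$
\frac1\gamma=\max\left\{2+\frac rq,\ \ 1+\frac d{4\beta}+\frac r{2p}\right\},\qquad p=\max(q,2\beta). \tag{1.1}
$$

Smoothness therefore restores the principle only up to a critical dimension, which is $4q+3r$ when $\beta=q$. The result holds for sums and products with unknown directions, under summable $\phi$-mixing, and has no logarithmic factors.

Convexity of level sets is familiar as the condition for a parameter to be elicitable, that is, to minimize an expected loss. It is necessary, and under regularity conditions sufficient (Osband (1985), Gneiting (2011), Steinwart et al. (2014)). Our treatment of the convex case adapts the testing methods of Le Cam (1973), Donoho and Liu (1991) and Birgé (2006).

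The closest rates in the non-convex case concern two particular parameters, with independent observations and no dimension reduction. Shen et al. (2020) studied the conditional variance for $d=1$. Kennedy et al. (2024) studied the conditional treatment effect, with conditions on the design for the upper bound; see also Liu and Neykov (2026) for global losses, and Hou and Li (2026) on the smoothness of the design. In the first two papers the reciprocal exponent at low smoothness is $1+d/(4\beta)+d/(2q)$. This suggests $1+d/(4\beta)+r/(2q)$ for our models, and the critical dimension $4q+2r$. By (1.1), the suggestion is correct for $q\ge2\beta$ and too pessimistic for $q<2\beta$. The latter regime has no effect on the rate when $r=d$. To attain it we correct the bias differently in each frequency band of $\theta$. The corrections build on the expansions of integral functionals in Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2008).

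## 2. The models, the parameters, the tools

Let $\mathcal X=[0,1]^d$ and $1\le r<d$. The $L_1$-norm is written $\|\cdot\|$. For $s=j+\alpha$, with $j$ an integer and $0<\alpha\le1$, the Hölder norm $\|\psi\|_{(s)}$ is the largest of the sup-norms of the derivatives of order at most $j$ and the $\alpha$-Hölder constants of those of order $j$. We write $a_n\sim b_n$ when $a_n/b_n$ is bounded away from zero and infinity.

A *component* is a function $\psi(Ox)$, where $O$ is an unknown $r\times d$ matrix with orthonormal rows and $\psi:R^r\to R$ satisfies $\|\psi\|_{(q)}\le\Lambda$. Fix $D\ge1$. The parameter space $\Theta$ is either of the following.

*The additive model.* $\quad\theta(x)=\sum_{i=1}^D\psi_i(O_ix)$.

*The multiplicative model.* $\quad\theta(x)=\prod_{i=1}^D\psi_i(O_ix)$.

For suitable $D$ and $\Lambda$ these contain the super-models of dimension $r$ in Yatracos (2004). Our lower bounds use only functions $\psi(x_1,\ldots,x_r)$, so the enlargement is not responsible for the slower rates.

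Let $\mathcal P$ be a convex set of probability densities with respect to a $\sigma$-finite measure $\mu$ on the space of the response $Y$. A *parameter* is a known bounded map $T:\mathcal P\to R$. The conditional density $f(\cdot\mid x)$ belongs to $\mathcal P$, and

$$\theta(x)=T(f(\cdot\mid x)).$$

Throughout, $\Lambda\ge2+\sup|T|$.

DEFINITION 2.1. Let $f_0\in\mathcal P$, and let $a,b$ be bounded functions with mean zero under $f_0$. Suppose that, for $(t,s)$ near the origin, $(1+ta+sb)f_0\in\mathcal P$ and
$$\vartheta(t,s)=T((1+ta+sb)f_0)$$
is infinitely differentiable. $T$ is *regular* if $\partial_s\vartheta(0,0)\ne0$ for some such choice. It is *curved* if the choice can be made so that, in addition, $\partial_t\vartheta(0,0)=0$ and $\partial_t^2\vartheta(0,0)\ne0$.

DEFINITION 2.2. Let $\Psi$ be a bounded measurable function of $y$ with values in $R^k$. Let $M$ be a compact convex set with non-empty interior, each point of which equals $\int\Psi f\,d\mu$ for some density $f$. Let $\tau$ be infinitely differentiable near $M$, with $\nabla\tau\ne0$ on $M$. Then
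$$T(f)=\tau\Big(\int\Psi f\,d\mu\Big),\qquad \mathcal P=\Big\{f:\int\Psi f\,d\mu\in M\Big\},$$
is a *moment parameter*.

PROPOSITION 2.1. *A moment parameter is regular. If one of its level sets $\{f:T(f)=t\}$ is not convex, it is curved.*

Means, quantiles and ratios of two expectations have convex level sets. For bounded responses and suitable $M$, the variance, the coefficient of variation and the covariance of a bivariate response are curved moment parameters.

The interquartile range, on the densities on $[0,1]$ that are at least $1/2$, is also curved. Take $f_0=1$ and $a=A'$, where $A$ is smooth and vanishes at 0 and 1. The $u$-quantile of $1+ta$ is $u-tA(u)+t^2A(u)A'(u)+O(t^3)$. It suffices to have $A(1/4)=A(3/4)=1$ and $A'(1/4)\ne A'(3/4)$, and to take a smooth $b$ with $\int_{1/4}^{3/4}b\ne0$.

DEFINITION 2.3. For a stationary sequence $\{Z_i\}$, $\phi(j)$ is the supremum of $|P(B\mid A)-P(B)|$ over $i\ge1$, events $A\in\sigma(Z_1,\ldots,Z_i)$ of positive probability, and $B\in\sigma(Z_{i+j},Z_{i+j+1},\ldots)$.

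The following inequalities are of a standard kind. Short proofs are in the Appendix.

PROPOSITION 2.2. *Suppose $\sum_j\phi(j)\le\phi^*$. Let $\psi$ be bounded, $\bar\psi=n^{-1}\sum_{i=1}^n\psi(Z_i)$, and $t,\lambda\ge1$. With constants depending only on $\phi^*$, and in* c) *also on $\lambda$:*

a) $\operatorname{Var}\bar\psi\le CE\psi^2/n$;

b) $P\{|\bar\psi-E\psi|>C\|\psi\|_\infty(t/n)^{1/2}\}\le e^{-t}$;

c) $(E|\bar\psi|^\lambda)^{1/\lambda}\le C(E|\psi|+\|\psi\|_\infty/n)$;

d) *there is a statistic $\operatorname{med}_t(\psi)$, an odd function of $(\psi(Z_1),\ldots,\psi(Z_n))$, such that*
$$P\{|\operatorname{med}_t(\psi)-E\psi|>C(tE\psi^2/n)^{1/2}\}\le e^{-t}.$$

## 3. Estimation by comparisons, the discretizations, the assumptions

Our estimates are selected from finite sets by the rule of Birgé (2006). The comparisons use medians of means, as in Lugosi and Mendelson (2020).

DEFINITION 3.1. Suppose a winner has been declared for each pair in a finite subset of $L_1$. Assign to each element its largest distance from an element that beats it, or zero if there is none. The *selected element* minimizes this quantity.

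If $\zeta_0$ beats every element farther than $\epsilon$ from it, then the selected element is within $\epsilon$ of $\zeta_0$. Indeed, the quantity assigned to $\zeta_0$ is at most $\epsilon$, and that assigned to any of these elements exceeds $\epsilon$.

Two kinds of discretization are needed. First, for $0<a\le1$, $\Theta$ has an $a$-net in sup-norm with log-cardinality at most $Ca^{-r/q}$. It is obtained from the nets of Kolmogorov and Tikhomirov (1959) for the $\psi_i$, and nets of mesh proportional to $a^{1/\min(q,1)}$ for the $O_i$. Second, each frequency band of $\theta$ will be discretized separately. The following local bound avoids a logarithmic loss there.

PROPOSITION 3.1. *Let $\Gamma:R^m\to L_1$ be a polynomial map of degree at most $D$, and let $R\ge2$. A subset of $\Gamma(R^m)$ that lies in a ball of radius $R\epsilon$, and whose points are more than $\epsilon$ apart, has at most $R^{Cm}$ points. The constant depends only on $D$.*

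The assumptions are these.

(B1) $\{(X_i,Y_i)\}$ is stationary, and $\sum_j\phi(j)\le\phi^*$.

(B2) $c_1|T(f)-T(f')|\le\|f-f'\|$ for $f,f'\in\mathcal P$, where $c_1>0$.

(B3) The density $g$ of $X$ satisfies $g_0\le g\le g_1$ on $\mathcal X$, where $0<g_0\le1\le g_1$.

(B4) $\|g\|_{(\beta)}\le\Lambda$, and $\|\int w(y)f(y\mid\cdot)\,d\mu(y)\|_{(\beta)}\le\Lambda$ for every measurable $w$ with $|w|\le1$.

(B1) and (B3) correspond to (A1) and (A4) of Yatracos (2004), and (B2) to the left inequality in his (A2). Moment parameters satisfy (B2), as do quantiles of densities bounded below on an interval. His assumption (A3), that the form of the conditional density is known, is dropped. The design density is unknown too.

For $\beta>0$ let
$$\mathcal R_n(\beta)=\inf_{\hat\theta_n}\sup E\|\hat\theta_n-\theta\|,$$
the supremum being over all processes with $\theta\in\Theta$ that satisfy (B1), (B3) and (B4). Define $\mathcal R_n(0)$ in the same way without (B4). The letters $c,C$ denote positive constants that depend only on $T$ and the fixed quantities in the models and assumptions.

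## 4. Rates of convergence

We begin with no smoothness of the conditional density.

PROPOSITION 4.1. *Let $T$ satisfy* (B2).

a) *If all level sets of $T$ are convex, then $\mathcal R_n(0)\le Cn^{-q/(2q+r)}$.*

b) *Otherwise, $\inf_n\mathcal R_n(0)>0$.*

The next two propositions show how much smoothness helps. The exponent $\gamma$ is defined in (1.1).

PROPOSITION 4.2. *Let $0<\beta\le q$.*

a) *If $T$ is regular, then $\mathcal R_n(\beta)\ge cn^{-q/(2q+r)}$.*

b) *If $T$ is curved, then $\mathcal R_n(\beta)\ge cn^{-\gamma}$.*

*Both bounds hold already for independent observations, the uniform design, and $\theta$ depending only on $x_1,\ldots,x_r$.*

PROPOSITION 4.3. *If $T$ is a moment parameter and $0<\beta\le q$, then $\mathcal R_n(\beta)\le Cn^{-\gamma}$.*

Since $\mathcal R_n(\beta)\le\mathcal R_n(0)$, these results and Proposition 2.1 determine the rate for every moment parameter.

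COROLLARY 4.1. *Let $T$ be a moment parameter and $0<\beta\le q$. In both the additive and the multiplicative model,*
$$
\mathcal R_n(\beta)\sim\begin{cases}n^{-q/(2q+r)}&\text{if all level sets of }T\text{ are convex},\\ n^{-\gamma}&\text{otherwise.}\end{cases}
$$

COROLLARY 4.2. *For a moment parameter with a non-convex level set,*
$$
\mathcal R_n(q)\sim\begin{cases}n^{-q/(2q+r)}&\text{if }d\le4q+3r,\\ n^{-4q/(4q+d+r)}&\text{if }d>4q+3r.\end{cases}
$$

For example, let $\beta=q=2$ and $r=1$. An additive conditional mean has rate $n^{-2/5}$ in every dimension. An additive conditional variance has this rate for $d\le11$, and the rate $n^{-8/(d+9)}$ for $d\ge12$.

The exponent has an informal explanation. Let the conditional density oscillate along a curved level set, with wavelength $h$ and amplitude $h^\beta$. The parameter stays constant, but the parameter of the locally averaged density moves by $\delta=h^{2\beta}$. Only pairs of design points within distance $h$ can reveal the oscillation. A slab of width $H$ in $r$ coordinates contains about $n^2H^rh^d$ such pairs, each carrying information $\delta^2$. The oscillation thus imitates a bump of $\theta$ when $n^2H^rh^d\delta^2\le1$. The bump must be $q$-smooth, so $H\ge\delta^{1/q}$. The oscillation must fit in the slab, so $H\ge\delta^{1/(2\beta)}$. The two constraints produce $p=\max(q,2\beta)$.

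## 5. Concluding remarks

When the form of the conditional density is unknown, the validity of the principle depends on the geometry of the parameter. It is not preserved by simple operations. For densities bounded below on $[0,1]$, each quartile obeys the principle in every dimension, while their difference does not.

For curved parameters other than moment parameters, such as this difference, we have proved only the lower bound. The case $\beta>q$ is not treated. Proposition 4.3 uses the smoothness of $g$; for the separate difficulties caused by a rough design, see Aronow and Lopatto (2026). The estimates use the constants in the assumptions, and no claim is made about their computational cost.

## Appendix

PROOF OF PROPOSITION 2.1. Let $m$ be interior to $M$. It is the barycenter of a non-degenerate simplex in $M$. Averaging densities that correspond to the vertices gives $f_0$ under which $\Psi$ has mean $m$ and a non-singular covariance matrix $\Sigma$. For $e\in R^k$, take
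$$a=(\Psi-m)^T\Sigma^{-1}e,\qquad b=(\Psi-m)^T\Sigma^{-1}\nabla\tau(m).$$
Then $\vartheta(t,s)=\tau(m+te+s\nabla\tau(m))$, so $T$ is regular.

If $T$ is not curved, then $e^T\nabla^2\tau(m)e=0$ whenever $m$ is interior and $e\perp\nabla\tau(m)$. Splitting a general $e$ into parts parallel and orthogonal to the gradient gives
$$|e^T\nabla^2\tau(m)e|\le C|e|\,|e^T\nabla\tau(m)|,$$
and by continuity this holds on all of $M$. The restriction $\varphi$ of $\tau$ to a segment in $M$ thus satisfies $|\varphi''|\le C|\varphi'|$. If its end values agree, $\varphi'$ vanishes at one point, and by Gronwall's inequality at all points. Hence the level sets are convex. $\square$

PROOF OF PROPOSITION 2.2. Monotonicity gives $\phi(j)\le\phi^*/j$. Fix $k_0\ge1$ with $\phi^*/k_0\le1/24$.

a) Let $s_m$ be the standard deviation of a sum of $m$ consecutive terms. Correlations across a gap $j$ are at most $2\phi(j)^{1/2}$ (see Bradley (2005)). Shifting the second half of a sum of length $2m$ by $j=\lceil m^{1/4}\rceil$ places gives
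$$s_{2m}\le\{2+4\phi(j)^{1/2}\}^{1/2}s_m+2js_1.$$
Therefore $s_{2m}/\sqrt{2m}\le(1+Cm^{-1/8})s_m/\sqrt m+Cm^{-1/4}s_1$. So $s_m\le Cs_1\sqrt m$ for powers of two, and by binary expansion for all $m$.

b) The Doob martingale of $n\bar\psi$ has differences bounded by $(2+4\phi^*)\|\psi\|_\infty$. Apply Azuma's inequality.

c) We may assume $0\le\psi\le1$ and $E\psi>0$. Put $x=4nE\psi+k_0$. Suppose the partial sums first exceed $jx$ at time $i$. For the total to exceed $(j+1)x$, the terms from time $i+k_0$ on must contribute more than $4nE\psi$. This has conditional probability at most $1/4+\phi(k_0)\le1/2$. Thus $P(n\bar\psi>jx)\le2^{-j}$, which gives c).

d) Let $B$ be the odd integer in $[2t,2t+2)$. If $n<2k_0B$, the statistic zero will do. Otherwise form $B$ consecutive blocks of length $\lfloor n/B\rfloor$, discard the first $k_0$ terms of each, and take the median of the block means. By a), a block mean errs by more than $C(tE\psi^2/n)^{1/2}$ with probability at most $1/24$. Given the preceding blocks, the probability is at most $1/12$. So half or more of the blocks err with probability at most $2^B12^{-B/2}\le e^{-t}$. $\square$

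PROOF OF PROPOSITION 3.1. We combine the random extraction argument of Dudley (1978) with Cauchy projections, as used by Indyk (2006). After translation and scaling, there are $\mathsf n$ points in the unit ball, more than $1/R$ apart. The span of the range of $\Gamma$ is finite-dimensional. Integration against a Cauchy random measure defines on it a random linear functional $\xi$ such that $\xi(\zeta)/\|\zeta\|$ is standard Cauchy for $\zeta\ne0$ (Samorodnitsky and Taqqu (1994), Chapter 3). Let $U$ be independent of $\xi$ and uniform on $[-4,4]$.

For two of the points, $|\xi(\zeta)|\le3$ and $|\xi(\zeta-\zeta')|\ge1/R$ hold together with probability at least $1/4$. Hence $U$ separates $\xi(\zeta)$ from $\xi(\zeta')$ with probability at least $1/(32R)$. Take $s=m+\lceil64R\log\mathsf n\rceil$ independent copies $(\xi_i,U_i)$. With positive probability every pair is separated and there are no ties. The polynomials $\xi_i(\Gamma(\cdot))-U_i$ then have at least $\mathsf n$ strict sign patterns.

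By Warren (1968), $s\ge m$ polynomials of degree at most $D$ in $m$ variables have at most $(4eDs/m)^m$ such patterns. Thus $x=(\log\mathsf n)/m$ satisfies $e^x\le4eD(2+64Rx)$, and $x\le C\log R$. $\square$

PROOF OF PROPOSITION 4.1. a) By (B2), $T$ is continuous on segments. The sets $\{T\le s\}$ and $\{T\ge t\}$ are convex, since otherwise the intermediate value theorem would produce a non-convex level set. For $s<t$ they are at distance at least $c_1(t-s)$. The Hahn–Banach theorem, followed by subtraction of a constant, gives a function $w_{s,t}$ with $|w_{s,t}|\le2$ and
$$
\int w_{s,t}f\,d\mu\ \begin{cases}\le-c_1(t-s)/2&\text{if }T(f)\le s,\\ \ge c_1(t-s)/2&\text{if }T(f)\ge t.\end{cases}
$$
If one of the sets is empty, use a constant function. For $s,t$ in a bounded range, $|w_{s,t}|\le C$ in all cases.

Let $a=n^{-q/(2q+r)}$. By rounding an $a/2$-net of $\Theta$, obtain a sup-norm $a$-net $\{\theta_i\}$ with values in $a\mathbb Z$ and log-cardinality at most $Cna^2$. Define
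$$
\psi_{ij}(x,y)=\begin{cases}w_{\theta_i(x)+a,\ \theta_j(x)-a}(y)&\text{if }\theta_j(x)-\theta_i(x)>2a,\\ -w_{\theta_j(x)+a,\ \theta_i(x)-a}(y)&\text{if }\theta_i(x)-\theta_j(x)>2a,\\0&\text{otherwise.}\end{cases}
$$
Then $\psi_{ji}=-\psi_{ij}$. If $\|\theta-\theta_i\|_\infty\le a$, then
$$E\psi_{ij}\le-\tfrac12c_1g_0(\|\theta_i-\theta_j\|-2a).$$
Declare that $\theta_i$ beats $\theta_j$ when $\operatorname{med}_t(\psi_{ij})<0$, breaking ties in a fixed way. Here $t$ is a sufficiently large multiple of $na^2$. By Proposition 2.2 d), with probability at least $1-1/n$, the approximant $\theta_i$ beats every element farther than $Ca$ from it. The selected element therefore has risk at most $Ca$.

b) Suppose $T(f_0)=T(f_1)\ne T(\bar f)$, where $\bar f=(1-\lambda)f_0+\lambda f_1$. Take independent observations and the uniform design. Divide $\mathcal X$ into $m$ cells of equal volume. Independently in each cell, use the conditional density $f_1$ with probability $\lambda$, and $f_0$ otherwise. Always $\theta\equiv T(f_0)$. Unless two design points share a cell, the resulting mixture coincides with the law of a sample with $f(\cdot\mid x)\equiv\bar f$. Letting $m\to\infty$ gives $\mathcal R_n(0)\ge|T(\bar f)-T(f_0)|/2$. $\square$

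PROOF OF PROPOSITION 4.2. For $1/H$ an integer, divide $[0,1]^r$ into cubes of side $H$. Their products with $[0,1]^{d-r}$ are the *slabs*. Fix a non-zero $C^\infty$ function with values in $[0,1]$ and compact support in $(0,1)^r$, and let $\rho_i(x)$ be its rescaled copy on slab $i$.

We use Assouad's argument (Tsybakov (2009), Section 2.7) in the following form. For $\omega\in\{0,1\}^{H^{-r}}$, let $P_\omega$ be a mixture of admissible sample laws with a common function $\theta_\omega$. Suppose that $\theta_\omega$ depends on slab $i$ only through $\omega_i$, and that its two versions there are at $L_1$-distance at least $c\delta H^r$. If neighboring $P_\omega$ have Kullback information at most $1/2$, in one of the two directions, then the minimax risk is at least $c'\delta$.

a) Take $H\sim n^{-1/(2q+r)}$ and $f(\cdot\mid x)=(1+\varepsilon H^q\sum_i\omega_i\rho_i(x)b)f_0$. For small fixed $\varepsilon$ these laws are admissible, because $\beta\le q$. The Kullback information between neighbors is at most $C\varepsilon^2nH^{2q+r}$, and the separation holds with $\delta=H^q$.

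b) Put $\delta=n^{-\gamma}$. By a), we may assume that the second term in (1.1) is the larger. Then
$$n^2\delta^{2+d/(2\beta)+r/p}=1,\qquad n\delta^{d/(2\beta)}\le1, \tag{A.1}$$
where the inequality follows from $n\delta^{2+r/p}\ge n\delta^{2+r/q}\ge1$. Take
$$H=1/\lfloor\delta^{-1/p}\rfloor,\qquad h=c_0\delta^{1/(2\beta)},\qquad 4e(4c_0)^d\le1/2.$$
Since $p\ge2\beta$, we have $h\le H$.

The implicit function theorem gives a smooth $s(t)$, with $s(0)=s'(0)=0$ and $s''(0)\ne0$, such that
$$f_t=(1+ta+s(t)b)f_0\quad\text{satisfies}\quad T(f_t)=T(f_0).$$
For $U$ uniform on $[0,2\pi]$ and small $\eta$, let
$$\bar f_\eta=Ef_{\eta\cos U}=\{1+bEs(\eta\cos U)\}f_0.$$
Then $T(\bar f_\eta)=T(f_0)+\eta^2\sigma(\eta)$, where $\sigma$ is smooth and $\sigma(0)=s''(0)\,\partial_s\vartheta(0,0)/4\ne0$.

Let $\chi$ be a $C^\infty$ function equal to 1 on $[-1/2,1/2]^d$ and supported in $(-1,1)^d$. For each slab $i$ define a random phase
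$$\Phi_i(x)=\sum_{z\in\mathbb Z^d}U_{iz}\,\chi(x/h-z),$$
with independent copies $U_{iz}$ of $U$. At every $x$ one of the coefficients equals 1, so $\Phi_i(x)$ is exactly uniform modulo $2\pi$. On slab $i$ put $\eta(x)=\varepsilon\delta^{1/2}\rho_i(x)$ and
$$
f(\cdot\mid x)=\begin{cases}f_{\eta(x)\cos\Phi_i(x)}&\text{if }\omega_i=0,\\ \bar f_{\eta(x)}&\text{if }\omega_i=1.\end{cases}
$$
Whatever the phases, $\theta_\omega=T(f_0)+\omega_i\eta^2\sigma(\eta)$ on slab $i$. The derivatives of order $j$ of the second term are $O(\varepsilon^2\delta H^{-j})$, and $\delta\le H^q$. Those of the coefficients of $a$ and $b$ are $O(\varepsilon h^{\beta-j})$. So, for small fixed $\varepsilon$, $\theta_\omega\in\Theta$, (B4) holds, and the required separation holds.

Let $P_\omega$ be the mixture over the phases, and compare $\omega_i=0$ with $\omega_i=1$. Condition on the design. Join two design points of slab $i$ if their sup-distance is at most $2h$. Responses in different connected clusters are independent under both laws. On a cluster of $m$ points the likelihood ratio is
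$$E_\Phi\prod_{j=1}^m(1+\xi_j),\qquad\text{where}\quad E_\Phi\xi_j=0,\quad|\xi_j|\le C\varepsilon\delta^{1/2}\le1.$$
It equals 1 if $m=1$, and in general differs from 1 by at most $C\varepsilon^2\delta2^m$. The cluster's $\chi^2$-divergence, and hence its Kullback information, is at most $C\varepsilon^4\delta^24^m$.

Counting spanning trees, the expected number of clusters of size $m\ge2$ is at most
$$\binom nm m^{m-2}H^r(4h)^{d(m-1)}\le nH^re^m\{n(4h)^d\}^{m-1}.$$
By (A.1) and the choice of $c_0$, the sum over $m$ is dominated by a geometric series. The total information is at most $C\varepsilon^4\delta^2n^2H^rh^d\le C\varepsilon^4$, which is below $1/2$ for small $\varepsilon$. $\square$

PROOF OF PROPOSITION 4.3. We write $\theta$ as a smooth function of a vector field whose linear functionals can be estimated without bias. We then estimate the frequency bands of $\theta$ one at a time.

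*Step 1. Removing the boundary.* Up to a null set, $\mathcal X$ is tiled by the boxes whose sides are intervals $[2^{-i-1},2^{-i}]$, $i\ge1$, or their reflections about $1/2$. Their volumes $V$ satisfy $\sum V^c<\infty$ for every $c>0$. Fix a box. Let $\kappa$ be the increasing coordinatewise affine map of $Q=[-1/2,1/2]^d$ onto it. Then $\kappa$ is a contraction and $\kappa(3Q)\subset\mathcal X$. Put
$$n'=nV^2,\qquad\delta=(n')^{-\gamma}.$$
It suffices to estimate $\theta\circ\kappa$ with $L_1(Q)$-risk at most $C\delta$, uniformly over the boxes. The total risk is then at most $Cn^{-\gamma}\sum V^{1-2\gamma}$, and $\gamma<1/2$. We truncate the final estimate at $\pm\sup|T|$. So $n'$ may be assumed large, and events of probability $O(\delta)$ may be ignored.

On $2Q$, $\theta\circ\kappa$ agrees with a function $\theta^*$ on $R^d$ that is a sum or product of $D$ components, with $C$ in place of $\Lambda$. To see this, factor the linear part of each $O_i\kappa$ as an $r\times r$ contraction times a matrix with orthonormal rows. By changing the profiles $\psi_i$ outside a fixed ball, we also make them periodic with a fixed period.

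Let $W=(1,\Psi(Y))$ and $v(x)=g(x)E(W\mid X=x)$. Then $\|v\|_{(\beta)}\le C$ and $\theta=F(v)$. Here $F$ is a fixed, compactly supported $C^\infty$ function that equals $\tau(v'/v_0)$ at the points $(v_0,v')$ with $g_0\le v_0\le g_1$ and $v'/v_0\in M$. Take a $C^\infty$ cutoff $\chi$, equal to 1 on $2Q$ and supported in the interior of $3Q$. Regard
$$u=(1,\ \chi\cdot(v\circ\kappa))$$
as a function on the torus $\mathbb T=R^d/3\mathbb Z^d$. We write $F(u)$ for $F$ applied to the last $k+1$ coordinates. Thus $F(u)=\theta^*$ on $2Q$.

For a bounded vector function $G=(G_0,G')$ on $\mathbb T$,
$$\int_{\mathbb T}G^Tu=E\psi_G,\qquad\psi_G=\int_{\mathbb T}G_0+V^{-1}(\chi G')(\kappa^{-1}X)^TW,$$
where the last term is zero if $X\notin\kappa(3Q)$. Moreover,
$$E|\psi_G|\le C\|G\|,\qquad E\psi_G^2\le C\|G\|_2^2/V,\qquad\|\psi_G\|_\infty\le C\|G\|_\infty/V.$$
So Proposition 2.2 applies to $\psi_G$, with the norms of $G$ in its bounds and with $n'$ in place of $n$.

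Put $c_0=\min\{\gamma/(2p),1/(4d+4\beta)\}$, and fix an integer $N\ge3$ with $Nc_0\min(\beta,1)\ge1$. Extract $N+1$ stretches of the sample, numbered $0,\ldots,N$, of length $\lfloor n/(2N+2)\rfloor$ and separated by gaps of that length. Since $\phi(j)\le\phi^*/j$, their joint law is within $C/n$ in total variation of the product of their laws. We may therefore treat the stretches as independent.

*Step 2. The bands.* Let $K$ be a real even Schwartz function whose Fourier transform equals 1 for $|\xi|\le1$ and 0 for $|\xi|\ge2$. Let $S_j$ be convolution with $2^{jd}K(2^j\cdot)$, and put $\Delta_0=S_0$ and $\Delta_j=S_j-S_{j-1}$. These operators are uniformly bounded in $L_2$ and $L_\infty$, and self-adjoint on $\mathbb T$. Since the moments of $K$ of positive order vanish,
$$\|\psi-S_j\psi\|_\infty\le C2^{-js}\|\psi\|_{(s)}.$$

Let $J,L,L'$ be the integer parts of $\log_2(1/\delta)$ divided by $2\beta,p,q$, respectively. Define $\nu$ by $2^{\nu d}=n'$. As $\gamma\le4\beta/d$, we have $J\le2\nu$. If $q\ge2\beta$ then $L'=L$; otherwise $L=J$. For $L\le l\le L'$ put
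$$J_l=J-\frac{d+r}{2d}(l-L),\qquad \epsilon_l=\delta2^{-c_2(l-L)}+(2^{lr}/n')^{1/2},$$
where $c_2=(d-r)\min\{\beta/(2d),1/4\}$. By (1.1), $2^{L'r}/n'\le\delta^2$ and $2^{Lr+Jd}/(n')^2\le\delta^2$. Also $2q\ge p$. It follows that
$$
\sum_{l=L}^{L'}\epsilon_l\le C\delta,\qquad 2^{-2ql}+\frac1{n'}\le C\epsilon_l,\qquad\frac{2^{lr}\,2^{(J_l-\nu)_+d}}{n'}\le\epsilon_l^2. \tag{A.2}
$$

Let $P_L=S_L$, and $P_l=\Delta_l$ for $l>L$. Let $\zeta_l$ be the restriction of $P_l\theta^*$ to $Q$. Since $\|\theta^*-S_{L'}\theta^*\|_\infty\le C\delta$, it is enough to estimate each $\zeta_l$ with risk at most $C\epsilon_l$. The rapid decay of $K$, and the equality $F(u)=\theta^*$ on $2Q$, give
$$\sup_Q|\zeta_l-P_lF(u)|\le C2^{-2ql}. \tag{A.3}$$

Let $U_j^a(x)$ be the unbiased estimate of $\Delta_ju(x)$ given by the sample means of the appropriate $\psi_G$ on stretch $a$. It is a trigonometric polynomial with spectrum in $|\xi|\le2^{j+1}$. Such polynomials satisfy Nikolskii's inequality $\|U\|_\infty\le C2^{jd/\lambda}\|U\|_\lambda$. The kernel of $\Delta_j$ on $\mathbb T$ has $L_1$-norm at most $C$ and sup-norm at most $C2^{jd}$. Proposition 2.2 a), and c) with $\lambda$ large, therefore yield
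$$
(E|U_j^a(x)|^2)^{1/2}\le C\alpha_j,\qquad (E\|U_j^a\|_\infty^2)^{1/2}\le C2^{\beta j/(2N)}2^{(j-\nu)_+d}, \tag{A.4}
$$
where $\alpha_j=2^{-\beta j}+2^{(j-\nu)d/2}$.

*Step 3. Discretizing a band.* Move the matrices in $\theta^*$ to a net of mesh $2^{-2ql/\min(q,1)}$. There are at most $2^{Cl}$ choices. The change in $\theta^*(x)$ is at most $C2^{-2ql}(1+|x|)$, so the change in $\zeta_l$ is at most $C2^{-2ql}$.

Write the new function as $\Pi(\mathbf f)$, where $\mathbf f=(f_1,\ldots,f_D)$ lists its components and $\Pi$ is the sum or the product. Fix an integer $c_3$ with $2^{c_3}>4(D+N+1)$. Taylor's formula gives, uniformly on $R^d$,
$$\Pi(\mathbf f)=\Pi(S_{l+c_3}\mathbf f)+\sum_{i=1}^D\partial_i\Pi(S_l\mathbf f)\,(f_i-S_{l+c_3}f_i)+O(2^{-2ql}).$$
Each term of the middle sum has spectrum in $|\xi|\ge2^{l+c_3}-(D-1)2^{l+1}>2^{l+1}$, and is annihilated by $P_l$. Hence $\zeta_l$ is within $C\epsilon_l$ of the restriction to $Q$ of $P_l\Pi(S_{l+c_3}\mathbf f)$.

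Each $S_{l+c_3}f_i$ is a trigonometric polynomial in $O_ix$ with at most $C2^{lr}$ real coefficients. As $\theta$ varies, these restrictions thus form a bounded set contained in $2^{Cl}$ polynomial images, each of degree at most $D$ and with at most $C2^{lr}$ parameters. Let $\mathcal N_l$ be a maximal subset whose points are more than $\epsilon_l$ apart. By Proposition 3.1 there is $m_l$, with $2^{lr}\le m_l\le C2^{lr}$, such that
$$\text{a ball of radius }2^i\epsilon_l\text{ contains at most }2^{im_l}\text{ points of }\mathcal N_l,\qquad i\ge1. \tag{A.5}$$
The set $\mathcal N_l$ is finite and non-random. It contains a point $\zeta_0$ with $\|\zeta_0-\zeta_l\|\le C\epsilon_l$.

*Step 4. Replacing $F$ by a polynomial.* Put $j_0=\lfloor c_0\log_2n'\rfloor$, so that $j_0\le L-c_3$ for large $n'$. Let $\tilde u=\sum_{j\le j_0}U_j^0$. By Nikolskii's inequality and Proposition 2.2 a),
$$E\|\tilde u-S_{j_0}u\|_\infty^2\le C2^{2j_0d}/n'.$$
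Hence $\|\tilde u-u\|_\infty\le C2^{-\beta j_0}$ outside an event of probability at most $C(n')^{-1/2}\le C\delta$. From now on, condition on stretch 0 and assume this bound.

Because the first coordinate of $u$ is 1, the Taylor polynomial of $F$ of degree $N$ at $\tilde u(z)$ can be written $A^0(z)[u,\ldots,u]$. Here $A^0(z)$ is a symmetric $N$-linear form of bounded norm. Put $A=S_{j_0}A^0$. This field of forms is known and bounded, and its spectrum lies in $|\xi|\le2^{j_0+1}$. By the choice of $N$,
$$
|A(x)[u(x),\ldots,u(x)]-F(u(x))|\le C\int2^{j_0d}|K(2^{j_0}(x-z))|\,|u(x)-\tilde u(z)|^{N+1}dz\le C/n'. \tag{A.6}
$$

*Step 5. Truncation and bias.* Expand every argument as $u=\sum_j\Delta_ju$, arrange the indices in increasing order, and sum over the last one. This gives
$$A[u,\ldots,u]=\sum_{\mathbf j}t_{\mathbf j},\qquad t_{\mathbf j}=A[\Delta_{j_1}u,\ldots,\Delta_{j_{N-1}}u,B_{\mathbf j}u],$$
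where $\mathbf j=(j_1\le\cdots\le j_{N-1})$. Write $j=j_{N-1}$ and $s=j_1+\cdots+j_{N-2}$. The operator $B_{\mathbf j}$ is a linear combination of $\Delta_j$ and $I-S_j$. Its two coefficients count rearrangements and are at most $N!$.

We have
$$\|t_{\mathbf j}\|_\infty\le C2^{-\beta(s+2j)},\qquad\|\Delta_lt_{\mathbf j}\|_\infty\le C2^{-\beta(s+j+l)}\quad(l>L). \tag{A.7}$$
The first bound is immediate, and it implies the second if $j\ge l-c_3$. If $j<l-c_3$, replace $u$ in the last argument by $S_{l-c_3}u$. The error is at most $C2^{-\beta(s+j+l)}$. The new function has spectrum in $|\xi|\le(N+1)2^{l-c_3+1}<2^{l-1}$, so $\Delta_l$ annihilates it.

For band $l$, retain the indices in
$$\mathcal J_l=\{\mathbf j:\ j+2s/5\le J_l\}.$$
Sum (A.7) over the other indices, first over $j$ and then over $j_1,\ldots,j_{N-2}$. For $l=L$ the first bound gives at most $C2^{-2\beta J}\le C\epsilon_L$. For $l>L$ we have $L=J$, and the second gives at most $C2^{-\beta(J_l+l)}\le C\epsilon_l$.

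Let $w$ be a function on $Q$ with $|w|\le1$, extended by zero to $\mathbb T$, and let $\tilde w=P_lw$. Then $\|\tilde w\|_\infty\le C$. Using also (A.3) and (A.6), we obtain
$$\Big|\int_Qw\zeta_l-I_0\Big|\le C\epsilon_l,\qquad I_0=\sum_{\mathbf j\in\mathcal J_l}\int_{\mathbb T}\tilde w\,t_{\mathbf j}. \tag{A.8}$$

*Step 6. The statistic and its fluctuations.* For $1\le a\le N-1$, let $I_a$ be obtained from $I_0$ by replacing the first $a$ arguments of $A$ with $U^1_{j_1},\ldots,U^a_{j_a}$. Then $I_{N-1}=\int G_w^Tu$, where
$$G_w=\sum_{\mathbf j\in\mathcal J_l}B_{\mathbf j}\{\tilde w\,A[U^1_{j_1},\ldots,U^{N-1}_{j_{N-1}},\ \cdot\ ]\}$$
can be computed from the data. Define $\hat I_t(w)=\operatorname{med}_t(\psi_{G_w})$, using stretch $N$. Put
$$
\sigma_1=\sum_{\mathbf j\in\mathcal J_l}\Big\|\prod_{a\le N-1}|U^a_{j_a}|\Big\|_2,\qquad
\sigma_2=\sum_{\mathbf j\in\mathcal J_l}2^{-\beta j}\prod_{a\le N-2}(1+\|U^a_{j_a}\|_\infty).
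$$
These do not depend on $w$, and $\|G_w\|_2\le C\sigma_1$.

Given the earlier stretches, $I_a-I_{a-1}$ is the centered sample mean on stretch $a$ of $\psi_G$, where
$$G=\sum_{\mathbf j\in\mathcal J_l}\Delta_{j_a}\{\tilde w\,A[U^1_{j_1},\ldots,U^{a-1}_{j_{a-1}},\ \cdot\ ,\Delta_{j_{a+1}}u,\ldots,\Delta_{j_{N-1}}u,B_{\mathbf j}u]\}.$$
Since $\|B_{\mathbf j}u\|_\infty\le C2^{-\beta j}$, we have $\|G\|_\infty\le C\sigma_2$. Apply Proposition 2.2 b) conditionally to these $N-1$ differences, and d) to the last stretch. By (A.8), for each fixed $w$ and $t\ge1$, with probability at least $1-Ne^{-t}$,
$$\Big|\hat I_t(w)-\int_Qw\zeta_l\Big|\le C\epsilon_l+C(\sigma_1+\sigma_2)(t/n')^{1/2}. \tag{A.9}$$

To bound $\sigma_1$ and $\sigma_2$, put
$$\eta=(J_l-\nu)_+\le\nu,\qquad e_1=(j-\nu)_+,\qquad e_2=\sum_{a\le N-2}(j_a-\nu)_+.$$
On $\mathcal J_l$ we have $e_1\le\eta$, and we claim that
$$e_2>0\quad\text{implies}\quad e_2\le\eta/2\ \text{ and }\ e_1+e_2\le6\eta/7. \tag{A.10}$$
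Suppose that $i\ge1$ of the indices $j_1,\ldots,j_{N-2}$ exceed $\nu$. The definition of $\mathcal J_l$ gives
$$e_1+2e_2/5\le\eta-2i\nu/5\le(1-2i/5)\eta.$$
If $i=1$, then $e_2\le e_1$, so $e_1+e_2\le6\eta/7$ and $e_2\le3\eta/7$. If $i\ge2$, then $e_1+e_2\le\eta/2$. This proves (A.10).

Now use Minkowski's inequality, the independence of the stretches, and (A.4). Note that $\sum_{j\le\nu}\alpha_j\le C$, and that $\alpha_j\le2\cdot2^{(j-\nu)d/2}$ for $j>\nu$. Separating the cases $e_2=0$ and $e_2>0$, we get
$$(E\sigma_1^2)^{1/2}\le C\sum_{\mathbf j\in\mathcal J_l}\prod_a\alpha_{j_a}\le C2^{\eta d/2}+C(1+\eta)^N2^{3\eta d/7}\le C2^{\eta d/2}.$$
Similarly,
$$(E\sigma_2^2)^{1/2}\le C\sum_{\mathbf j\in\mathcal J_l}2^{-\beta j/2}2^{e_2d}\le C2^{\eta d/2}\sum_{j\ge0}(1+j)^N2^{-\beta j/2}\le C2^{\eta d/2}.$$
By the last inequality in (A.2),
$$\Xi=(\sigma_1+\sigma_2)(m_l/n')^{1/2}/\epsilon_l\quad\text{satisfies}\quad E\Xi^2\le C. \tag{A.11}$$

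*Step 7. Selection.* Order each pair $\zeta,\zeta'$ in $\mathcal N_l$ in a fixed way. Let $i\ge1$ be such that $2^{i-1}\epsilon_l<\|\zeta-\zeta'\|\le2^i\epsilon_l$. Take $w=\operatorname{sign}(\zeta-\zeta')$ and $t=2im_l$. The winner is the function whose integral against $w$ is nearer to $\hat I_t(w)$. Let $\hat\zeta_l$ be the selected element.

By (A.5), inequality (A.9) holds in all comparisons involving $\zeta_0$, except with probability at most
$$N\sum_{i\ge1}2^{im_l}e^{-2im_l}\le Ce^{-m_l}\le C2^{-2ql}\le C\epsilon_l.$$
When it does,
$$\Big|\hat I_t(w)-\int_Qw\zeta_0\Big|\le C\epsilon_l(1+\Xi\sqrt i),$$
while the integrals of the two competitors differ by more than $2^{i-1}\epsilon_l$. So $\zeta_0$ beats every element farther than $C\epsilon_l(1+\Xi^2)$ from it. The observation after Definition 3.1, (A.11) and the boundedness of $\mathcal N_l$ give $E\|\hat\zeta_l-\zeta_l\|\le C\epsilon_l$.

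By (A.2), the truncation of $\sum_{l=L}^{L'}\hat\zeta_l$ estimates $\theta\circ\kappa$ on $Q$ with risk at most $C\delta$, as required in Step 1. $\square$

## References

Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design, arXiv:2607.13170.

Baraud, Y. and Birgé, L. (2014). Estimating composite functions by model selection, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **50**, 285–314.

Birgé, L. (2006). Model selection via testing: An alternative to (penalized) maximum likelihood estimators, *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, **42**, 273–325.

Birgé, L. and Massart, P. (1995). Estimation of integral functionals of a density, *Annals of Statistics*, **23**, 11–29.

Bradley, R. C. (2005). Basic properties of strong mixing conditions. A survey and some open questions, *Probability Surveys*, **2**, 107–144.

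Chen, H. (1991). Estimation of a projection-pursuit type regression model, *Annals of Statistics*, **19**, 142–157.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II, *Annals of Statistics*, **19**, 633–667.

Dudley, R. M. (1978). Central limit theorems for empirical measures, *Annals of Probability*, **6**, 899–929.

Gneiting, T. (2011). Making and evaluating point forecasts, *Journal of the American Statistical Association*, **106**, 746–762.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions, *Annals of Statistics*, **35**, 2589–2619.

Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: The role of design smoothness, arXiv:2610.18623.

Indyk, P. (2006). Stable distributions, pseudorandom generators, embeddings, and data stream computation, *Journal of the ACM*, **53**, 307–323.

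Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation, *Annals of Statistics*, **52**, 793–816.

Kerkyacharian, G. and Picard, D. (1996). Estimating nonquadratic functionals of a density using Haar wavelets, *Annals of Statistics*, **24**, 485–507.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). $\epsilon$-entropy and $\epsilon$-capacity of sets in function spaces, *Uspekhi Matematicheskikh Nauk*, **14**(2), 3–86.

Le Cam, L. M. (1973). Convergence of estimates under dimensionality restrictions, *Annals of Statistics*, **1**, 38–53.

Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation, arXiv:2610.37496.

Lugosi, G. and Mendelson, S. (2020). Risk minimization by median-of-means tournaments, *Journal of the European Mathematical Society*, **22**, 925–965.

Nicoleris, T. and Yatracos, Y. G. (1997). Rates of convergence of estimates, Kolmogorov's entropy and the dimensionality reduction principle in regression, *Annals of Statistics*, **25**, 2493–2511.

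Osband, K. H. (1985). *Providing Incentives for Better Cost Forecasting*, Ph.D. thesis, University of California, Berkeley.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals, *IMS Collections*, **2**, 335–421.

Samorodnitsky, G. and Taqqu, M. S. (1994). *Stable Non-Gaussian Random Processes*, Chapman and Hall, New York.

Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design, *Annals of Statistics*, **48**, 3589–3618.

Steinwart, I., Pasin, C., Williamson, R. and Zhang, S. (2014). Elicitation and identification of properties, *Proceedings of the 27th Conference on Learning Theory*, 482–526.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression, *Annals of Statistics*, **10**, 1040–1053.

Stone, C. J. (1985). Additive regression and other nonparametric models, *Annals of Statistics*, **13**, 689–705.

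Stone, C. J. (1994). The use of polynomial splines and their tensor products in multivariate function estimation, *Annals of Statistics*, **22**, 118–184.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*, Springer, New York.

Warren, H. E. (1968). Lower bounds for approximation by nonlinear manifolds, *Transactions of the American Mathematical Society*, **133**, 167–178.

Yatracos, Y. (2004). Dependence and the dimensionality reduction principle, *Annals of the Institute of Statistical Mathematics*, **56**, 265–277.
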